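# A CLASSIFICATION OF THE PIECEWISE LINEAR EXTENSIONS OF THE LINEAR EXCHANGE MODEL

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Abstract

Eaves [5] solved the linear exchange model with Lemke's algorithm and proposed extending the method to piecewise linear utilities and production. Suppose that any finite list of nonsatiated concave piecewise linear utilities and polyhedral technologies is admitted alongside the linear traders. We prove that, for connected models with bounded production, the problem of computing an exact equilibrium is of one of four kinds:

- solvable in polynomial time;
- convex, but with irrational solutions;
- PPAD-complete, with a rational solution that Lemke's algorithm finds;
- FIXP-complete, with every real number field arising from some model.

Two geometric conditions on the list decide the kind. For exact equilibria of piecewise linear families that include the linear utilities, this answers the classification question of Chen, Paparas and Yannakakis [4].

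## 2. The Model

All data are rational. Write $e=(1,\ldots,1)$, and write $c\circ y$ for the coordinatewise product.

A *utility* on $r$ goods is a function $u(x)=\min_l(a_lx+b_l)$ on $R^r_+$, where $a_l\ge0$, $a_l\ne0$ and $\min_l b_l=0$. Thus $u(x+\varepsilon e)>u(x)$ for $\varepsilon>0$. Associate with it the polyhedron
$$H(u)=\{(-x,v): x\ge0,\ 0\le v\le u(x)\}.$$
A *technology* is a polyhedron $Y\subset R^r$ containing no line, with $Y-R^r_+\subseteq Y$ and $Y\cap R^r_+=\{0\}$.

Fix a finite list $\Gamma$ of utilities and technologies. An agent *uses* a member of $\Gamma$ by assigning distinct goods to its coordinates, each measured in a positive rational unit of the agent's choice.

A *$\Gamma$-model* has $n$ goods, traders $i$, and possibly firms $f$. Each trader has a nonzero nonnegative linear utility or uses a utility from $\Gamma$. Each firm uses a technology from $\Gamma$, denoted $Y_f$. Trader $i$ has a nonzero endowment $w_i\ge0$ and shares $\omega_{if}\ge0$, where $\sum_iw_i>0$ and $\sum_i\omega_{if}=1$.

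A plan $x_i\ge0$, $y_f\in Y_f$ is *feasible* if its excess demand
$$z=\sum x_i-\sum w_i-\sum y_f$$
is nonpositive. An *equilibrium* is a feasible plan with a nonzero price vector $p\ge0$ such that

(i) $y_f$ maximizes $py$ on $Y_f$;

(ii) $x_i$ maximizes $u_i$ among bundles costing at most $I_i=pw_i+\sum_f\omega_{if}\,py_f$.

We require every model to be *bounded*, meaning that its feasible plans form a bounded set. We also require it to be *connected*: draw an arc from good $j$ to good $k$ when some owner of $j$ has a utility strictly increasing in $k$, and let this graph be strongly connected. If $p_j>0$ at an equilibrium, such an arc forces $p_k>0$. Hence $p>0$, and since all incomes are spent, $z=0$.

Let $EQ(\Gamma)$ be the problem of finding equilibrium prices with $ep=1$ for a given $\Gamma$-model.

A polyhedron without lines is *polybasic* if the direction of each edge, bounded or not, has at most two nonzero coordinates [9]. The two conditions on $\Gamma$ are these.

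- $\Gamma$ is **polybasic** if all its polyhedra $H(u)$ and $Y$ are polybasic.
- $\Gamma$ is **flat** if each utility is an increasing function of a linear form, and each technology is a cone whose extreme rays have one negative coordinate apiece.

**Theorem 1:**

(a) If $\Gamma$ is flat and polybasic, a rational equilibrium can be computed in polynomial time.

(b) If $\Gamma$ is flat and not polybasic, the equilibria are the solutions of a convex system in $(\log p,x,y)$. This system can be satisfied to within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. Some $\Gamma$-model has no rational equilibrium prices.

(c) If $\Gamma$ is polybasic and not flat, $EQ(\Gamma)$ is PPAD-complete. One run of Lemke's algorithm on a problem of polynomial size yields a rational equilibrium.

(d) If $\Gamma$ is neither flat nor polybasic, $EQ(\Gamma)$ is FIXP-complete. For every real algebraic number $\alpha$, some $\Gamma$-model has unique normalized equilibrium prices, and they generate $\mathbb Q(\alpha)$.

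Recall from [7] that FIXP consists of the search problems reducible to finding a fixed point of a continuous self-map of a box, given by a circuit over $+,-,\times,/,\max,\min$ and rational constants. A reduction recovers each coordinate of its answer as a rational affine function of one coordinate of the solution. Besides linear programming and the ellipsoid method, we use four known results.

- Finding a Nash equilibrium of a three-person game is FIXP-complete [7].
- If the circuit multiplies and divides only by constants, finding an exact rational fixed point is in PPAD [7].
- Finding a Nash equilibrium of a two-person game is PPAD-complete [3].
- A rational equilibrium of a connected linear exchange model can be found in polynomial time [15].

## 3. Solution of the Model

A *box problem* has variables $\xi_k$, each confined to a closed interval of positive length, and a *signal* $\varphi_k(\xi)$ for each. A variable *obeys* its signal if it is at its upper bound whenever the signal is positive, and at its lower bound whenever the signal is negative. A solution is a point at which all variables obey.

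The solutions are the fixed points of $\xi+\varphi(\xi)$, truncated to the box. So with polynomial signals a solution exists and the problem is in FIXP. With affine signals it is in PPAD.

Lemke's algorithm solves the affine case (compare [6]). Translate the box to $0\le\xi\le h$ and, with artificial variable $z_0\ge0$, consider
$$v'=\mu-\varphi(\xi)+z_0e,\qquad v''=h-\xi,\qquad (v',v'',\xi,\mu)\ge0,\qquad v'\xi=v''\mu=0.$$
Along a ray of solutions $\xi$ is constant. If $z_0$ grows, then eventually $v'>0$, so $\xi=0$ and $\mu=0$, and the ray is the initial one. Otherwise some $\mu_k$ grows. Then $\xi_k=0$ and $v''_k>0$, contradicting complementarity. There is thus no secondary ray.

**Lemma 1:** Suppose the program $\max\{cy:Ay\le\gamma b\}$ has an optimal primal-dual pair $(y^0,\mu^0)$ with entries smaller than $R$ in absolute value. Let the entries of $y$ lie in $[-R,R]$ and those of $\mu$ in $[0,R]$. If they obey the signals $c-\mu A$ and $Ay-\gamma b$ respectively, then $(y,\mu)$ is an optimal pair.

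**Proof:** We have
$$(c-\mu A)(y-y^0)+(\mu-\mu^0)(Ay-\gamma b)=\mu(Ay^0-\gamma b)\le0.$$
Every term of the two inner products on the left is nonnegative, so every term vanishes. A nonzero entry of $c-\mu A$, or a positive entry of $Ay-\gamma b$, would give a positive term. Hence both solutions are feasible. Obedience of $\mu$ gives complementary slackness. ∎

Given a model, choose $K$ larger than every $|y_{fj}|$ in a feasible plan. Choose $L$ larger than the total endowment of any good plus $K$ times the number of firms. Give each agent a polytope and an objective $c$, in the coordinates of the goods it uses:

- for firm $f$, the set $Y_f$ cut by $|y_j|\le K$, with $c=p$;
- for trader $i$, the set $H(u_i)$ cut by $x_j\le L$, with $c=(p,\lambda_i)$.

For points of these polytopes, $x_{ij}=L$ implies $z_j>0$.

Choose $\Lambda\ge1$ so that, when $\lambda_i=\Lambda$ and $0\le p\le e$, every optimal point of trader $i$ maximizes $v$ on her polytope. By nonsatiation such a point has some $x_{ij}=L$.

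Let $a$ be the least positive slope in any utility, $w$ the least positive endowment entry, and $\bar v$ an upper bound for $v$ on the polytopes. Put
$$\eta=\min(1,a)\min(1,w/\bar v),\qquad \delta=\eta^n/2.$$
The usual bounds on vertices give all these constants polynomial length.

**Lemma 2:** Let each agent be at an optimal point of its polytope. Let $p_j\in[\delta,1]$ obey the signal $p_jz_j$, and let $\lambda_i\in[0,\Lambda]$ obey $I_i-px_i$. Then $p$ and the plan form an equilibrium.

**Proof:** Profits are nonnegative, so $I_i\ge pw_i>0$. If $\lambda_i=0$, then $x_i=0$ and the signal is positive, which is impossible. Hence $\lambda_i>0$ and $px_i\le I_i$. Summing gives $pz\le0$.

Let trader $i$ give rise to an arc from $j$ to $k$. If $\lambda_i<\Lambda$, comparison with the origin gives $\lambda_i\bar v\ge px_i=I_i\ge wp_j$. So in all cases $\lambda_i\ge\min(1,w/\bar v)p_j$. If $p_k<\lambda_ia$, optimality forces $x_{ik}=L$, whence $z_k>0$ and $p_k=1$. Therefore $p_k\ge\eta p_j$.

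By connectedness, either no price is $1$ or no price is $\delta$. In the first case $z\le0$. In the second $z\ge0$, and $pz\le0$ gives $z=0$. So the plan is feasible.

The bounds $K$ and $L$ are therefore slack, and each agent is optimal on its uncut polyhedron. Also $\lambda_i<\Lambda$, so $px_i=I_i$. Since $x_i$ maximizes $\lambda_iu_i(x)-px$ with $\lambda_i>0$, condition (ii) holds. ∎

The signals in Lemma 2 are nonlinear only through the products $c\circ y$, where $y$ is an agent's point. The next lemma removes these products.

**Lemma 3:**

(a) The intersection of a polybasic polyhedron with a box is polybasic.

(b) Let $F$ be a face of a polybasic polytope. Let the linear forms $a_l$ be constant on $F$, each being nonnegative or a multiple of a unit vector. Let $\mu_l>0$, $c=\sum\mu_la_l$, and $\bar y^l\in F$. Then some $y\in F$ satisfies
$$c\circ y=\sum_l\mu_l\,a_l\circ\bar y^l.$$

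**Proof:** Let $F$ be a face of a polybasic polyhedron. Join two coordinates if both vary along some edge of $F$, and call the connected components *blocks*. The edge directions span the directions of $F$, and each edge joining two coordinates fixes their ratio in any vector orthogonal to $F$. Hence the orthogonal space has a basis in which each vector has a whole block as its support, with at most one vector per block.

(a) A space having a basis with disjoint supports retains this property when unit vectors are adjoined. So the hyperplane orthogonal to an edge of the intersection has such a basis. In dimension $r$ this basis has $r-1$ vectors, at least $r-2$ of which are multiples of unit vectors. The edge direction thus has at most two nonzero coordinates.

(b) We first show that $F$ is the product of its projections on the blocks. Let a vertex maximize a linear form on $F$. No edge at that vertex improves the form. As each edge direction lies within one block, none improves the restriction of the form to a block. So the vertex maximizes every restriction, and $F$ has the same support function as the product.

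It now suffices to choose $y$ on each block $C$. If $C=\{j\}$, either $y_j$ is constant on $F$ or all $a_{lj}$ vanish, and any choice works. If $|C|\ge2$, the nonzero restrictions of the $a_l$ to $C$ are positive and proportional. If there are none, any choice works. Otherwise $\mu_la_l=t_lc$ on $C$, with $t_l\ge0$ and $\sum t_l=1$, and we take $y=\sum t_l\bar y^l$ on $C$. ∎

**Theorem 2:** Every $\Gamma$-model has an equilibrium, and $EQ(\Gamma)$ is in FIXP. If $\Gamma$ is polybasic, one can construct in polynomial time an affine box problem each of whose solutions yields an equilibrium by rational operations.

**Proof:** Write an agent's polytope as $Ay\le b$. Each row $a_l$ of $A$ can be taken nonnegative or a multiple of a unit vector.

Introduce for each agent the variables $(y,\mu)$ of Lemma 1 with $\gamma=1$. Since $c$ is bounded, one $R$ of polynomial length serves for all $c$. Add the variables and signals of Lemma 2. To normalize prices, add $p_j'\in[0,1]$ with signal $p_j-p_j'\,ep$. The signals are quadratic and each solution gives an equilibrium. This proves the first sentence.

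Now let $\Gamma$ be polybasic. For linear $u$ the extreme rays of $H(u)$ each involve one good, so by Lemma 3(a) every agent's polytope is polybasic. Omit $p'$. For each row $l$ of each agent, apply Lemma 1 again, with $\gamma=\mu_l$ and a larger $R$. This gives variables $y^l$ that maximize $cy$ subject to $Ay\le\mu_lb$. In the signals of Lemma 2 replace the agent's $c\circ y$ by
$$s=\sum_l a_l\circ y^l.$$
All signals are now affine.

At a solution, let $F$ be the agent's optimal face. If $\mu_l=0$, then $y^l=0$. If $\mu_l>0$, then row $l$ is tight on $F$ and $y^l/\mu_l\in F$. As $c=\mu A$, Lemma 3(b) gives a point $\tilde y\in F$ with $s=c\circ\tilde y$. Lemma 2 applies to these points, whose quantities are $\tilde y_j=s_j/p_j$. ∎

**Theorem 3:** If $\Gamma$ is flat, there is a convex system as in Theorem 1(b). If $\Gamma$ is also polybasic, a rational equilibrium can be found in polynomial time.

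**Proof:** Replace each utility by an equivalent linear form $u_ix$, and put $s=\log p$. Consider feasible plans and vectors $s$ such that
$$u_{ij}\sum_kw_{ik}\exp(s_k-s_j)\le u_ix_i,\qquad \sum_{k\ne j}g_k\exp(s_k-s_j)\le|g_j|.$$
The first inequality is imposed for all $i,j$. The second is imposed for each extreme ray $g$ of each firm, $j$ being its negative coordinate. This system is convex, and equilibria satisfy it.

Conversely, the first inequalities say that $x_i$ is at least as good as any bundle costing $pw_i$, so $px_i\ge pw_i$. The second say that $py\le0$ on $Y_f$. Feasibility then forces $px_i=pw_i$ and $py_f=0$, which is an equilibrium.

The first inequalities, boundedness and connectedness bound all $|s_j-s_k|$ by a polynomial in the input length. So the ellipsoid method can minimize the largest violation to within $\varepsilon$ in the stated time.

If $\Gamma$ is also polybasic, each extreme ray discards a good or converts one good into another. Let $t_{jk}$ be the greatest amount of $k$ obtainable from a unit of $j$, with $t_{jj}=1$. By boundedness no cycle of conversions has gain above one, so these numbers come from a shortest path computation. Solve by [15] the linear exchange model with utilities $u'_{ij}=\max_kt_{jk}u_{ik}$.

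Each good $k$ is bought by some trader $i$, and $u'_{ij}\ge t_{jk}u'_{ik}$. Hence $p_j\ge t_{jk}p_k$, and no conversion is profitable. If $i$ buys $j$, choose $k$ with $u'_{ij}=t_{jk}u_{ik}$. Optimality gives $t_{jk}p_k\ge p_j$, so the firms can convert her purchase into $k$ at zero profit. This produces an equilibrium of the original model. ∎

## 4. Hardness of the Model

Call an edge of $H(u)$ *rising* if $v$ varies along it.

**Lemma 4:**

(a) If $u$ is not an increasing function of a linear form, some rising edge does not lie over a coordinate axis.

(b) If $H(u)$ is not polybasic, at least two goods vary along some rising edge.

**Proof:** (a) Suppose all rising edges lie over axes. Let $v>0$ not be the height of a vertex. Then $\{x\ge0:u(x)\ge v\}$ has its vertices on the axes and has recession cone $R^r_+$. It is therefore cut from the orthant by one inequality, and so equals $\{x\ge0:a_lx+b_l\ge v\}$ for some $l$.

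For each $l$, the set of $v$ for which this equality holds is closed in $(0,\infty)$. These finitely many sets cover a dense subset, hence all of $(0,\infty)$. If two of them meet, their vectors $a_l$ are proportional. As the interval is connected, one direction serves for all $v$, and $u$ is an increasing function of a linear form.

(b) Suppose at most one good varies along each rising edge. Among the edges with a given direction $(g,0)$ take a lowest. If its height is zero, it is an edge of an orthant and $g$ has one nonzero coordinate.

Otherwise it does not minimize $v$ on $H(u)$, so it lies in a two-dimensional face containing lower points. The lowest points of that face cannot form an edge, since such an edge would have direction $(g,0)$. They form a vertex, whose two edges in the face are rising and span its plane. Hence $g$ has at most two nonzero coordinates, and $H(u)$ is polybasic. ∎

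Consider a rising edge with direction $(-g,1)$, and a rational bundle $\bar x$ under its relative interior. There is a nonempty open set of prices $p$ for which this edge is exactly the optimal face for $(p,pg)$. These prices are positive by free disposal, and comparison with the origin gives $pg>0$. Fix a rational $\bar p$ in this set. For $p$ near $\bar p$ and income $p\bar x+\beta$ with $|\beta|$ small, the trader's unique demand is
$$x=\bar x+\frac{\beta}{pg}\,g. \tag{1}$$
Indeed, an affordable bundle that is at least as good also maximizes $(pg)u(x)-px$. It therefore lies under the edge and has the same cost.

We now construct models. Good $0$ is called *money* and its price is set to $1$. A *collector* is a trader who wants only money. He owns a unit of money and any stocks and shares not otherwise assigned.

Every other good $j$ has a *regulator*, with a size $R$ and an interval $[\ell,h]\subseteq[1/2,2]$. It consists of two linear traders. One owns $R$ units of money and has utility $x_0+\ell x_j$. The other owns $R$ units of $j$ and has utility $x_0+hx_j$. Their joint excess demand for $j$ is
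$$R/p_j\ \text{ if }p_j<\ell,\qquad 0\ \text{ if }\ell<p_j<h,\qquad -R\ \text{ if }p_j>h,$$
and at a jump it takes all intermediate values. A good with $\ell=h=1$ is *pegged*. The regulators make the model connected.

**Lemma 5:** Let the markets for a set of goods balance, and let $P$ be the largest of $1$ and their prices. Suppose that for each of these goods the excess demand $z_j$ of all agents other than its regulator satisfies $z_j\ge-S$ and $p_jz_j\le SP$. If the regulators have size $R\ge10S>0$, then each of these prices lies in its interval and, unless pegged, obeys the signal $z_j$.

**Proof:** If $p_j<\ell_j$, the regulator demands more than $R/2>S$, which is impossible. If some price exceeds its upper bound, take $j$ maximizing $p_j/h_j$. Then $P\le4p_j$, so $z_j\le4S<R$, while the regulator sells $R$. Obedience follows from the displayed excess demand. ∎

Conversely, for prices in the intervals these bounds give $-S\le z_j\le4S$. So the regulators can balance the markets whenever the unpegged prices obey.

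A *device* is a group consisting of one user of $\Gamma$ and some linear traders. It trades money, one *terminal* good $Z$, and some *private* goods. It includes a collector, the regulators of its private goods, and the owners of its firm, if any. No outsider trades the private goods, except that outsiders may sell a fixed amount $\rho$ of one private good $V$. The device *clears* at positive prices if its members choose optimally and the private markets balance.

Write $p_Z=1+\pi$. We require that, for all small $|\pi|$, the device clear at exactly one vector of private prices, and that this vector be a rational affine function of $\pi$. Two kinds of device are needed, both with rational constants.

- In an *inverter*, $\rho>0$ and $p_V=1-G\pi$ with $G>1$. The excess demand for $Z$ is the constant $G\rho$.
- In a *bender*, $\rho=0$. The value of the excess demand for $Z$ is
$$\Phi(\pi)=d_0+d_1\pi+d_2\frac{\pi}{1+\theta\pi},\qquad d_2\theta\ne0.$$

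Each device has a constant $S$ such that, whenever it clears, at any $p_Z>0$, its excess demand $z_Z$ satisfies
$$z_Z\ge-S,\qquad p_Zz_Z+\rho p_V\le S. \tag{2}$$
The first bound holds because its stocks are finite and $Y\cap R^r_+=\{0\}$, so that its output is bounded. The second is the sum of its members' budget constraints, its money being finite.

**Lemma 6:** If $\Gamma$ is not flat, there is an inverter. If $\Gamma$ is not polybasic, there is a bender.

**Proof:** In each of five cases we pick a rational $\bar p>0$ and choose units so that $\bar p=e$. Goods of the user of $\Gamma$ that are not mentioned are private and pegged. All regulators are taken sufficiently large.

*Case 1: a utility is not an increasing function of a linear form.* Take the edge of Lemma 4(a). Since $\bar pg>0$, we can number the goods so that $g_1>0$, $\bar x_1>0$ and $\bar x_2>0$. Let $Z$ be good 2. Let $V$ be good 1, with a short interval centered at $1$.

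Choose $0<\rho<\min(\bar x_1,\bar x_2)$ and put $G=\bar x_2/\rho$. Give the trader $\bar x_1-\rho$ units of $V$ and $\rho+\sum_{j>1}\bar x_j$ units of money. By Lemma 5 the private prices lie in their intervals. So (1) applies, with
$$\beta=\rho(1-G\pi-p_V).$$
Counting the outside supply, the excess demand for $V$ is $g_1\beta/pg$. Obedience forces $p_V=1-G\pi$. The trader then buys $\bar x$, which includes $G\rho$ units of $Z$. This is an inverter.

*Case 2: some $H(u)$ is not polybasic.* Take the edge of Lemma 4(b), with $g_1>0$. Since a second good varies, we can choose $\bar p$ with $\bar pg\ne\bar p_1g_1$. In the new units $b=\sum_{j>1}g_j/g_1$ is nonzero and $1+b>0$.

Let $Z$ be good 1. Give the trader $\bar x_1$ units of $Z$ and $\beta+\sum_{j>1}\bar x_j$ units of money, with $\beta>0$ small. By Lemma 5 and (1),
$$\Phi(\pi)=\frac{\beta(1+\pi)}{1+b+\pi}=\frac{\beta}{1+b}+\frac{\beta b}{(1+b)^2}\cdot\frac{\pi}{1+\pi/(1+b)}.$$
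This is a bender.

The other three cases use a firm, and share a uniqueness argument. For each private good $j$ of the firm, the excess demand $D_j$ of the remaining agents will be a nonincreasing correspondence of $p_j$ alone. Suppose $(p,y)$ and $(\hat p,\hat y)$ both clear, with the same terminal price. Then
$$0\le p(y-\hat y)+\hat p(\hat y-y)=\sum_{j\text{ private}}(p_j-\hat p_j)(y_j-\hat y_j)\le0.$$
Thus $y$ is optimal at $\hat p$, and for each private $j$ either $p_j=\hat p_j$ or $y_j=\hat y_j$. If $\hat p_j$ is interior to its interval, then $D_j(\hat p_j)$ is a single value, so $y_j=\hat y_j$ in either event.

Consequently $y=\hat y$ if the optimal face at $\hat p$ is a vertex, or is an edge along which such an interior good varies. The pegged prices then equal $1$, because their regulators trade less than $R$. Unpegged private goods below have the interval $[1/2,2]$.

*Case 3: a technology $Y$ is not a cone.* The polyhedral cone generated by $Y$ meets $R^r_+$ only at $0$, so some $p^0>0$ gives maximum profit zero. Also $Y$ has a nonzero vertex, which is the unique optimum at some $p^1>0$, with positive profit.

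Along the segment from $p^0$ to $p^1$, prices are bounded away from zero and the maximum profit takes arbitrarily small positive values. Apart from $p^0$, the segment is interior to the set where profit is finite. Each of the finitely many nonzero vertices has a negative coordinate. After a small perturbation we therefore obtain $\bar p$ with a unique optimal vertex $\bar y$ whose profit is positive and less than the cost of one of its inputs. Let this input be $Z$.

Give the firm to a trader who wants only a new good $V$. Give her a little money, so that her income $\rho$ at $\bar p$ is less than $|\bar y_Z|$. By the uniqueness argument $y=\bar y$, and her income is $\rho-|\bar y_Z|\pi$. Hence $p_V=1-G\pi$ with $G=|\bar y_Z|/\rho>1$. This is an inverter.

*Case 4: a cone $Y$ has an extreme ray $g$ with $g_1,g_2<0$.* The relative interior of the ray's normal cone is open in the hyperplane $pg=0$ and consists of positive vectors. Choose $\bar p$ there with $\bar p_1g_1\ne\bar p_2g_2$. In the new units, number the two inputs so that $G=g_2/g_1>1$.

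Let $V$ be good 1, let $Z$ be good 2, and put $\rho=|g_1|$. The device clears with $\hat y=g$ and $\hat p_V=1-G\pi$. By the uniqueness argument $y=g$ whenever it clears, and then $pg=0$ determines $p_V$. This is an inverter.

*Case 5: a technology is not polybasic.* Some edge direction $g$ has three nonzero coordinates. Two have the same sign, say $b=g_1/g_2>0$. Take a rational $\bar y$ in the relative interior of the edge, and $\bar p$ in the relative interior of its normal cone.

Let $Z$ be good 1. Add a trader with $C>|\bar y_2|$ units of money who wants only good 2, and give the collector $C-\bar y_2$ units of that good. The device clears with
$$\hat p_2=1-b\pi,\qquad \hat y=\bar y+tg,\qquad tg_2=\frac{Cb\pi}{1-b\pi}.$$
The uniqueness argument gives $y=\hat y$, and $p_2$ is determined because $D_2$ is strictly decreasing. Finally
$$\Phi(\pi)=-(1+\pi)\hat y_1=-(1+\pi)\bar y_1+Cb\pi-Cb(1+b)\frac{\pi}{1-b\pi}.$$
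This is a bender.

A list that is not flat falls under Case 1, 3 or 4. A list that is not polybasic falls under Case 2 or 5. ∎

**Theorem 4:** Let $\Gamma$ not be flat. Given an affine box problem on $[-1,1]^N$, one can construct in polynomial time a $\Gamma$-model whose normalized equilibrium prices correspond one-to-one with the solutions $\xi$. Every price is a rational affine function of $\xi$, and each $\xi_k$ is a rational affine function of one price.

If in addition $\Gamma$ is not polybasic, there are rational constants $d\ne0$ and $0<|\tau|\le1/2$ such that the same holds when any of the signals $\varphi_k$ contain the extra term $d\,m(\xi_k)$, where
$$m(x)=\frac{x}{1+\tau x}.$$

**Proof:** Fix the devices of Lemma 6. Fix a rational $\sigma\in(0,1/2]$ such that they work for $|\pi|\le\sigma$, and such that $|\theta\sigma|\le1/2$ if there is a bender. In that case put $\tau=\theta\sigma$ and $d=d_2\sigma$. We shall choose a large $M$, then a small $\kappa>0$, and last the sizes of the regulators outside the devices.

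For each $k$ take terminals $Z_k$ and $X_k$ with interval $[1-\sigma,1+\sigma]$, and write $p_{Z_k}=1+\sigma\xi_k$. Attach an inverter to each, and call their goods $V$ by the names $V_k$ and $W_k$. Assume for the moment that all terminal prices lie in their intervals and obey. Then
$$p_{V_k}=1-G\sigma\xi_k.$$

Add a trader who wants only $X_k$ and owns $\kappa/G$ units of $V_k$ and $\kappa(1-1/G)$ units of money. Her income is $\kappa(1-\sigma\xi_k)$. Give an outside collector $G\rho+\kappa$ units of $X_k$. The excess demand for $X_k$ then has the sign of $1-\sigma\xi_k-p_{X_k}$. Hence $p_{X_k}=1-\sigma\xi_k$ and
$$p_{W_k}=1+G\sigma\xi_k.$$

It follows that any affine function $\psi(\xi)$ is the value of a bundle with nonnegative amounts of the $V_l$ and $W_l$ and a possibly negative amount of money. Moreover
$$p_{Z_k}=p_{W_k}/G+(1-1/G).$$
Since $G>1$, for large $M$ the function $\psi+Mp_{Z_k}$ is the value of such a bundle with a positive amount of money.

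Add a trader who wants only $Z_k$ and owns a bundle of this kind with value $\kappa(\psi_k+Mp_{Z_k})$. Give the collector $G\rho+\kappa M$ units of $Z_k$. The value of the excess demand for $Z_k$, apart from its regulator, is now exactly $\kappa\psi_k(\xi)$.

If $\varphi_k$ is affine, take $\psi_k=\varphi_k$. Otherwise attach to $Z_k$ a bender with all quantities multiplied by $\kappa$, which for its user of $\Gamma$ is a change of units. Take $\psi_k$ to be the affine function $\varphi_k-\Phi(\sigma\xi_k)$. In both cases the value of the excess demand is $\kappa\varphi_k(\xi)$.

Every price so far is affine in $\xi$. Let $\psi_0$ be minus their sum. Add one more good, with interval $[1/2,2]$, a stock $\kappa M$ held by the collector, and a buyer with income $\kappa(M+\psi_0)$. For large $M$ its price is $1+\psi_0/M$. After a final change of its unit the price is $M+\psi_0$, and the sum of all prices is the constant $M$.

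Choose $\kappa$ so small that the bundles just assigned use at most $\rho$ units of each $V_l$ and $W_l$. The collector holds the rest of those $\rho$ units.

We now discharge the temporary assumption. In any equilibrium all devices clear. By (2), the price of each $V_l$ or $W_l$ is at most a constant times one plus its terminal's price, which bounds the incomes of the added traders. Together with (2), this gives the hypotheses of Lemma 5 for the terminals and the last good, with an $S$ of polynomial length. Choose their regulators accordingly. Then every equilibrium has the prices described, and $\xi$ solves the box problem.

Conversely, given a solution $\xi$, take these prices. The devices clear, the regulators balance the other goods, and money balances by Walras' law.

Finally, the model is bounded. The private stocks bound each firm's output of its terminal. Hence all inputs are bounded, and so are all outputs. ∎

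**Proof of Theorem 1:** Theorems 2 and 3 give (a) and the algorithmic and membership claims in (b), (c) and (d).

*Hardness in (c).* Given a finite game, let $x_{ia}\in[0,1]$ stand for the probability that player $i$ takes action $a$. Let $U_{ia}(x)$ be the expected payoff of that action, scaled so that $|U_{ia}|<1$ on the whole box. Give $x_{ia}$ the signal $U_{ia}-\nu_i$, and give $\nu_i\in[-1,1]$ the signal $\sum_ax_{ia}-1$.

If $\sum_ax_{ia}>1$, then $\nu_i=1$ and all $x_{ia}=0$. If $\sum_ax_{ia}<1$, then $\nu_i=-1$ and all $x_{ia}=1$. Both are absurd, so the sum is one. If $x_{ia}>0$ and $b\ne a$, then $U_{ia}\ge\nu_i\ge U_{ib}$. Every solution is thus a Nash equilibrium. For two players the signals are affine. Rescaling the intervals and applying Theorem 4 proves PPAD-hardness.

*Hardness in (d).* Let $x$ be an affine expression in existing variables, with $|x|\le1/3$ at every solution. Add variables $\zeta,y\in[-1,1]$ with respective signals
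$$d\,(m(\zeta)-y)-5|d|(\zeta-x),\qquad d\,(\zeta-x).$$
As $0<m'\le4$ on $[-1,1]$, the first signal is strictly decreasing in $\zeta$. So $\zeta-x$ has the sign of $d(m(x)-y)$, and the second signal has the sign of $m(x)-y$. Since $|m(x)|<1$, the two variables obey exactly when $y=m(x)$ and $\zeta=x$.

For $|x|\le1/4$ we have the identity
$$m\Big(-\frac{m(x)+m(-x)}2\Big)=\tau x^2,$$
and all three arguments of $m$ lie in $[-1/3,1/3]$. Thus three such pairs of variables compute a square. Scaling and the identity $4xx'=(x+x')^2-(x-x')^2$ give products.

Theorem 4 therefore applies to box problems with polynomial signals of any fixed degree. The added variables are uniquely determined rational functions of the original ones. Three-person games give quadratic signals, which proves FIXP-hardness.

Next, isolate a real algebraic number $\alpha$ in a rational interval. Take as the only signal its minimal polynomial, signed to be positive to the left of $\alpha$. The unique solution is $\alpha$, so the resulting model has unique normalized prices, and they generate $\mathbb Q(\alpha)$.

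*Irrationality in (b).* Attach a bender to a terminal $Z$ with interval $[1-\sigma,1+\sigma]$, for small $\sigma$. Add a trader with $C$ units of money who wants only $Z$, and give a collector $D$ units of $Z$. With a large regulator, (2) and Lemma 5 show that at equilibrium $\pi$ obeys
$$\Phi(\pi)+C-D(1+\pi).$$

Pairs of conjugates from $\mathbb Q(\sqrt2)$ are dense in the plane. So choose an irrational $\pi^*\in(-\sigma,\sigma)$ in this field whose conjugate $\pi'$ is close to $-1/\theta$. The line meeting the rational function $\Phi$ at $\pi^*$ and $\pi'$ has rational coefficients. Write it as $D(1+\pi)-C$. Then
$$D=d_1+\frac{d_2}{(1+\theta\pi^*)(1+\theta\pi')},$$
which tends to $+\infty$ as $\pi'$ approaches $-1/\theta$ from the proper side. For large $D$ we have $C>0$, and the signal is strictly decreasing on $[-\sigma,\sigma]$. Every equilibrium then has the irrational price ratio $1+\pi^*$. ∎

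## 5. Examples

Let a firm turn one sheep into one unit of wool and one of mutton, at constant returns. This technology is flat and not polybasic.

Take three traders. The first owns two units of wool and one of mutton, and wants only sheep. The others own a sheep each, and want only wool and only mutton respectively. Let a sheep cost $1$ and let $t$ sheep be processed. Wool then costs $1/(2+t)$ and mutton $1/(1+t)$. At $t=0$ the activity would be profitable, so
$$\frac1{2+t}+\frac1{1+t}=1,\qquad t=\frac{\sqrt5-1}2.$$

The table classifies some lists with a single member.

| Member of $\Gamma$ | Case of Theorem 1 |
|---|---|
| one input, one output, constant returns | (a) polynomial |
| one input, two joint outputs, constant returns | (b) convex, irrational |
| one input, one output, with a capacity | (c) PPAD-complete |
| $\min(x_1,1)+x_2$ | (c) PPAD-complete |
| $\min(2x_1+x_2,\ x_1+2x_2)$ | (d) FIXP-complete |
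| $\min(3x_1+2x_2,\ 1+2x_1+x_2)$ | (d) FIXP-complete |

In the last row the rising edge over $x_1+x_2=1$ is responsible. Any list combining a member of kind (b) with one of kind (c) is of kind (d).

## 6. Acknowledgment

The use of expenditures as variables, the lower bound on prices, and the question of rationality all come from Eaves [5], who credits Gale with the rationality of the linear model. The pivoting method was extended to separable piecewise linear utilities in [10], to separable production in [14], and to Leontief-free utilities and technologies in [12]. PPAD-completeness for separable utilities is due to [2] and [17].

Garg, Mehta, Vazirani and Yazdanbod [13] proved FIXP-hardness for Leontief utilities and for Leontief production. Their exchange result needs no linear traders, so Theorem 1 does not contain it. Membership of piecewise linear models in FIXP was shown in [11]; a short proof is included above to fit our assumptions.

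The closest general result is that of Chen, Paparas and Yannakakis [4]. They proved that approximate equilibrium is PPAD-hard for non-monotone families together with the linear utilities, and asked for a complete classification of families. Theorem 1 gives necessary and sufficient conditions in the piecewise linear setting, separates the PPAD and FIXP cases, and includes production.

Several tools are borrowed.

- Regulating prices by large traders follows [2] and [17].
- Placing linear programs inside a piecewise linear fixed point problem is the method of [8].
- The convex system in Theorem 3 is that of Nenakov and Primak [16] and Jain [15], with activities added.
- Polybasic polyhedra were introduced in [9].
- Recovering products from reciprocals is classical, and is used for hardness in [1].

## 7. Comments

The proof of Theorem 2 does not use the finiteness of $\Gamma$. It applies when each agent's inequalities are part of the input. No polynomial bound on the number of pivots is claimed.

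In cases (b) and (d), no finite method using only rational operations and comparisons can solve every model. In case (d), extraction of roots does not help either, since $\alpha$ may be a real root of an unsolvable quintic.

The hardness results concern exact equilibria and use linear traders. Lists without linear traders, satiated utilities, and smooth utilities are not classified here.
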